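\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cK}{\overline{\mathsf{K}}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Duty to Warn and Confidentiality in Strategic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao's duty to warn modality says that one coalition knew how another could prevent a harm. We study a strictly more expressive modality: ``every such warning would disclose a given fact to a given audience''. Our main result is a sound and strongly complete logical system for it. For finitely many agents, the system is also weakly complete for finite games. Satisfiability is EXPTIME-complete for each fixed finite nonempty set of agents, and 2EXPTIME-complete when this set is part of the input. We also show that the original system misses a valid formula.
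\end{abstract}

\section{Introduction}

In 1976, the Supreme Court of California decided a suit brought by the parents of Tatiana Tarasoff, a student killed by a patient of a university clinic. The decision is remembered for establishing a therapist's duty to warn. It also set a limit on this duty: a therapist is not to disclose a confidence ``unless such disclosure is necessary to avert danger to others''~\cite{tarasoff}. Thus, two questions arise about a therapist. Did she know how the harm could be prevented? And could she have said how without giving away the confidence?

Consider a doctor who knows which of her two patients threatens a student, and whether the attack is planned for October or for November. The student's parents know neither fact. In the first scenario, the family is safe if it leaves town in the right month. The doctor can say ``leave in October'', and the parents learn nothing about who the patient is. In the second scenario, the only reliable protection is to have the right patient watched in the right month. The doctor again knows what the parents should do, but now any correct advice identifies the patient.

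Logics of blameworthiness address the first of the two questions. They follow the principle of alternative possibilities~\cite{frankfurt}, under which blame requires an ability to prevent the outcome. Naumov and Tao studied this principle in games with perfect~\cite{nt19} and imperfect~\cite{ntknow} information. Building on their second-order know-how strategies~\cite{nt18}, they then introduced the duty to warn modality $\B^D_C\phi$, which holds when $\phi$ took place although coalition $C$ knew actions of coalition $D$ that would have excluded it~\cite{nt20}. The main theorem of that paper, which is the closest work to ours, states the strong completeness of a logical system for $\B^D_C$ and distributed knowledge $\K_C$. As we will see, no formula built from these two modalities separates our two scenarios.

In this paper we study the \emph{necessary disclosure} modality $[\phi]^D_{C,E}\psi$: ``whichever way of preventing $\phi$ coalition $C$ knowingly recommends to coalition $D$, audience $E$ can infer $\psi$ from the recommendation''. The formula
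$$
[\text{``the student is harmed''}]^{\text{parents}}_{\text{doctor},\,\text{parents}}\,(\text{``the threat comes from patient 1''})
$$
is false in the first scenario. It is true in the second whenever the threat does come from patient~1. Both $\K_C$ and $\B^D_C$ are definable through this modality.

What the audience learns is modeled as in public announcement logic~\cite{plaza}. Group announcement logic~\cite{gal} quantifies over statements that agents know; our modality quantifies over action profiles instead. Informing one party while keeping a fact from another is the subject of the Russian cards problem~\cite{cards}. Huang and van der Meyden~\cite{hm} express information flow properties in an epistemic strategy logic. Naumov and Orejola~\cite{no} axiomatize operations whose very occurrence is hidden from outsiders. In our setting the warning is heard, and the question is what follows from its content.

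Our main result, Theorem~\ref{completeness}, is the strong completeness of a logical system for necessary disclosure. It holds for the same games as in~\cite{nt20} and any nonempty set of agents. For finitely many agents, we also prove weak completeness for finite games (Theorem~\ref{finite}) and determine the complexity of satisfiability (Theorem~\ref{complexity}). In particular, the language of~\cite{nt20} then has the finite model property and is decidable. Along the way, we note that the completeness theorem of~\cite{nt20} needs one more axiom (Proposition~\ref{missing}). None of our proofs depends on that theorem.

Section~\ref{syntax} defines the modality and compares it with the duty to warn. Section~\ref{axioms} presents the axioms, and Section~\ref{examples} derives the consequences that we need. Soundness and completeness are proved in Sections~\ref{soundness section} and~\ref{completeness section}. Section~\ref{finite section} treats finite games and complexity, and Section~\ref{conclusion} concludes.

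\section{Syntax and Semantics}\label{syntax}

Fix an infinite set of propositional variables and a nonempty, possibly infinite, set $\A$ of agents. Subsets of $\A$ are called coalitions. Language $\Phi$ is given by the grammar
$$
\phi := p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;[\phi]^D_{C,E}\phi,
$$
where $C,D,E$ are coalitions. We let $\top$ be $p_0\to p_0$ for a fixed variable $p_0$, and $\bot$ be $\neg\top$. Other connectives are the usual abbreviations. The empty disjunction is $\bot$. Both $\phi$ and $\psi$ are subformulae of $[\phi]^D_{C,E}\psi$.

A \emph{label} is a tuple $\lambda=(D,C,E,\phi)$. Its components are the \emph{actors} $D_\lambda$, the \emph{informers} $C_\lambda$, the \emph{audience} $E_\lambda$, and the \emph{threat} $\phi_\lambda$. We write $[\lambda]\psi$ for $[\phi]^D_{C,E}\psi$, and $\dia{\lambda}\psi$ or $\dia{\phi}^D_{C,E}\psi$ for $\neg[\lambda]\neg\psi$.

The next definition is that of~\cite{nt20}.

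\begin{definition}\label{game}
A game $(I,\{\sim_a\}_{a\in\A},\Delta,\Omega,P,\pi)$ consists of
\begin{enumerate}
\item a set $I$ of initial states, with an equivalence relation $\sim_a$ for each agent $a$;
\item a set $\Delta$ of actions and a set $\Omega$ of outcomes;
\item a set $P\subseteq I\times\Delta^\A\times\Omega$ of plays that is \emph{total}: every pair $(\alpha,\delta)\in I\times\Delta^\A$ extends to a play $(\alpha,\delta,\omega)$;
\item a set $\pi(p)\subseteq P$ for every variable $p$.
\end{enumerate}
A game is finite if $\A$, $I$, $\Delta$, and $\Omega$ are finite.
\end{definition}

Functions in $\Delta^D$ are called profiles of $D$. Notation $f=_Dg$ means that $f$ and $g$ agree on $D$. Relation $\sim_C$ is the intersection of the relations $\sim_a$ for $a\in C$, and $\sim_\varnothing$ relates all states.

\begin{definition}\label{sat}
Satisfaction at a play is defined recursively. A variable $p$ is satisfied at the plays in $\pi(p)$, and the Boolean connectives are classical.

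A profile $s\in\Delta^D$ is a \emph{$C$-warning against $\phi$ at state $\alpha$} if $\phi$ is false at every play $(\alpha',\delta',\omega')$ with $\alpha\sim_C\alpha'$ and $s=_D\delta'$. For $\lambda=(D,C,E,\phi)$, two plays with initial states $\alpha$ and $\alpha'$ are \emph{$\lambda$-related} if $\alpha\sim_E\alpha'$ and some $s\in\Delta^D$ is a $C$-warning against $\phi$ at both $\alpha$ and $\alpha'$. Finally, $(\alpha,\delta,\omega)\Vdash[\lambda]\psi$ if $\psi$ is satisfied at all plays $\lambda$-related to $(\alpha,\delta,\omega)$.
\end{definition}

Informally, coalition $C$ announces ``we know that $s$ prevents $\phi$'', and the audience discards the states at which this announcement would be false. Formula $\dia{\lambda}\neg\psi$ says that some truthful announcement of this form leaves $\neg\psi$ possible for the audience. Formula $\psi$ is evaluated in the original game, and knowledge refers to the moment before the actions are taken.

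Let $\kappa_C$ be the label $(\varnothing,\varnothing,C,\bot)$. We use the abbreviations
$$
\K_C\psi:=[\kappa_C]\psi,\qquad \cK_C\psi:=\dia{\kappa_C}\psi,\qquad
\W^D_C\phi:=\dia{\phi}^D_{C,\A}\top,\qquad \B^D_C\phi:=\phi\wedge\W^D_C\phi .
$$
The empty profile is a warning against $\bot$ everywhere, so $\K_C$ is distributed knowledge. Formula $\W^D_C\phi$ holds exactly when some profile of $D$ is a $C$-warning against $\phi$ at the current initial state. Hence, $\B^D_C$ has the same meaning as in~\cite{nt20}. Let $\Phi_0$ be the language of that paper, built from variables by Boolean connectives, $\K$, and $\B$.

In language $\Phi$, the formula $\phi\wedge\dia{\phi}^D_{C,E}\neg\psi$ expresses a duty to warn that cannot be excused by the need to keep $\psi$ from $E$. For $\psi=\bot$ it is equivalent to $\B^D_C\phi$. The introductory example shows that $\Phi$ is strictly more expressive than $\Phi_0$.

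\begin{theorem}\label{undefinability}
Let $c$ and $d$ be agents, possibly equal, and let $c\notin E$. For distinct variables $p$ and $q$, formula $[p]^{\{d\}}_{\{c\},E}\,q$ is not equivalent to any formula of $\Phi_0$.
\end{theorem}
\begin{proof}
We define two games. In both, the states are the pairs $(i,j)\in\{0,1\}^2$ of a patient and a month, and $\Omega=\{\mathit{safe},\mathit{harm}\}$. Agent $c$ distinguishes all states and the other agents distinguish none. In the first game, $\Delta=\{0,1\}$ and the \emph{right} action at $(i,j)$ is $j$. In the second, $\Delta=\{0,1\}^2$ and the right action is $(i,j)$. If $d$ takes the right action, then the outcome is $\mathit{safe}$. Otherwise, both outcomes are possible. Variable $p$ means that the outcome is $\mathit{harm}$, and $q$ means that $i=1$.

Call $(i,\omega)$ the \emph{color} of a play $((i,j),\delta,\omega)$. For a state $(i,j)$ and a profile $s\in\Delta^D$, consider the colors of the plays that start in the $\sim_C$-class of $(i,j)$ and agree with $s$. In either game, they form
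\begin{itemize}
\item the set of all four colors, if $c\notin C$;
\item the set $\{i\}\times\Omega$, if $c\in C$ and $d\notin D$;
\item the set $\{(i,\mathit{safe})\}$ or the set $\{i\}\times\Omega$, each for some $s$, if $c\in C$ and $d\in D$.
\end{itemize}
By induction, the truth value of a formula of $\Phi_0$ at a play depends only on the color of the play, and not on the game. However, at the plays of color $(1,\mathit{safe})$, the formula in the theorem is false in the first game and true in the second.
\end{proof}

\section{Axioms}\label{axioms}

Our system consists of all propositional tautologies of $\Phi$ and the following axioms.
\begin{enumerate}
\item Truth: $\K_C\psi\to\psi$.
\item Distributivity: $[\lambda](\psi\to\chi)\to([\lambda]\psi\to[\lambda]\chi)$.
\item Symmetry: $\psi\to[\lambda]\dia{\lambda}\psi$.
\item Prior Knowledge: $\K_E\psi\to[\phi]^D_{C,E}\psi$.
\item Monotonicity: $\dia{\phi}^D_{C,E}\psi\to\dia{\phi}^{D'}_{C',E'}\psi$, where $D\subseteq D'$, $C\subseteq C'$, and $E'\subseteq E$.
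\item Veracity: $\dia{\phi}^D_{C,E}\top\to(\psi\to\dia{\phi}^D_{C,\A}\psi)$.
\item Empty Coalition: $\W^\varnothing_C\phi\leftrightarrow\K_C\neg\phi$.
\item Blamelessness of Truth: $\neg\W^D_C\top$.
\item Composition: if $D_1\cap D_2=\varnothing$, $C_1\subseteq E_2$, and $C_2\subseteq E_1$, then
$$\dia{\phi_1}^{D_1}_{C_1,E_1}\dia{\phi_2}^{D_2}_{C_2,E_2}\psi\to\dia{\phi_1\vee\phi_2}^{D_1\cup D_2}_{C_1\cup C_2,\,E_1\cap E_2}\psi.$$
\item Decoy: if $D$, $F$, and $G$ are pairwise disjoint, then
$$\W^F_C(\phi\wedge\neg\chi)\wedge\dia{\chi}^D_{C,E}\bigl(\psi\wedge\W^G_C(\phi\wedge\neg\chi)\bigr)\to\dia{\phi}^{D\cup F\cup G}_{C,E}\psi.$$
\end{enumerate}
The inference rules are Modus Ponens and Necessitation: from $\psi$ infer $[\lambda]\psi$. Notation $\vdash\phi$ means that $\phi$ is a theorem. Notation $X\vdash\phi$ means that $\phi$ follows from $X$ and the theorems by Modus Ponens alone. Each $[\lambda]$ is a normal modality, and we use the standard consequences of this without comment.

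The Prior Knowledge axiom says that the audience does not forget. The Veracity axiom says that a truthful warning never rules out the actual play.

The last two axioms are two ways in which Pauly's cooperation principle~\cite{pauly} extends to confidential warnings. Two warnings that separately keep a secret might reveal it together. The Composition axiom describes a case in which warnings can be merged: the informers of each belong to the audience of the other. In the Decoy axiom, a warning to $D$ removes a part $\chi$ of the threat both at the actual state and at an alternative one. The rest of the threat can be removed by $F$ at the actual state and by $G$ at the alternative one. If $C$ instructs both $F$ and $G$, then the audience cannot tell which instruction is the decoy.

The Blamelessness of Truth axiom is adapted from~\cite{ntknow}, where it is introduced to reflect totality. The system of~\cite{nt20} has no counterpart of it, and for this reason Theorem~6.18 of that paper does not hold as stated.

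\begin{proposition}\label{missing}
Formula $\neg\B^\A_\A\top$ is valid, but it is not provable in the system of~\cite{nt20}.
\end{proposition}
\begin{proof}
Validity follows from totality. Translate $\Phi_0$ into propositional logic by erasing every $\K_C$ and every $\B^D_C$ with $D\neq\varnothing$, and by replacing every formula $\B^\varnothing_C\phi$ with $\bot$. All axioms in~\cite[Section~3]{nt20} become tautologies, and both rules preserve this property. The translation of $\neg\B^\A_\A\top$ is $\neg\top$.
\end{proof}

The gap is in Lemma~6.15 of~\cite{nt20}, whose proof finds an outcome for one complete profile instead of for every one. It is easily repaired: with the axiom $\neg\B^D_C\top$ added, Lemma~6.13 of that paper supplies the missing outcomes when applied to $C=D=\A$ and $\phi=\top$.

\section{Examples of Derivations}\label{examples}

The four lemmas of this section are used in the completeness proof. The first one generalizes the Strict Conditional axiom of~\cite{nt20}.

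\begin{lemma}\label{strict}
\begin{enumerate}
\item If $\vdash\phi\to\chi$, then $\vdash\dia{\chi}^D_{C,E}\psi\to\dia{\phi}^D_{C,E}\psi$.
\item $\K_C(\phi\to\chi),\ \W^D_C\chi\vdash\W^D_C\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Empty Coalition, $\vdash\K_C(\phi\to\chi)\to\W^\varnothing_C(\phi\wedge\neg\chi)$. Thus, the Decoy axiom for $F=G=\varnothing$ yields
\begin{equation}\label{strict eq}
\vdash\K_C(\phi\to\chi)\wedge\dia{\chi}^D_{C,E}(\psi\wedge\K_C(\phi\to\chi))\to\dia{\phi}^D_{C,E}\psi.
\end{equation}
In part~1, $\K_C(\phi\to\chi)$ is a theorem by Necessitation, so both of its occurrences in~\eqref{strict eq} can be dropped. In part~2, the hypotheses give $\dia{\chi}^D_{C,\A}(\top\wedge\K_C(\phi\to\chi))$ by Veracity, and \eqref{strict eq} applies with $E=\A$ and $\psi=\top$.
\end{proof}

\begin{lemma}\label{introspection}
$\vdash\cK_C\cK_C\psi\to\cK_C\psi$ and $\vdash\cK_C\dia{\phi}^D_{C,E}\top\to\W^D_C\phi$.
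\end{lemma}
\begin{proof}
By Composition, $\cK_C\cK_C\psi$ implies $\dia{\bot\vee\bot}^\varnothing_{\varnothing,C}\psi$, which implies $\cK_C\psi$ by Lemma~\ref{strict}.

By Veracity, $\cK_C\dia{\phi}^D_{C,E}\top$ implies $\cK_C\dia{\phi}^D_{C,\A}\top$. Composition applies because $\varnothing\subseteq\A$ and $C\subseteq C$, and it gives $\dia{\bot\vee\phi}^D_{C,C}\top$. Lemma~\ref{strict} gives $\dia{\phi}^D_{C,C}\top$, and Veracity gives $\W^D_C\phi$.
\end{proof}

\begin{lemma}\label{chain}
Let $\lambda_i=(D_i,C_i,E_i,\phi_i)$ for $1\le i\le n$, where $n\ge1$. Suppose that $D_i\subseteq D$, $C_i\subseteq C$, and $E\subseteq E_i$ for all $i$, and that $D_i\cap D_j=\varnothing$ and $C_i\subseteq E_j$ for all $i\ne j$. If $\vdash\chi\to\phi_1\vee\dots\vee\phi_n$, then
$$\vdash\dia{\lambda_1}\cdots\dia{\lambda_n}\psi\to\dia{\chi}^D_{C,E}\psi.$$
\end{lemma}
\begin{proof}
Let $\nu_m=(\bigcup_{i\le m}D_i,\ \bigcup_{i\le m}C_i,\ \bigcap_{i\le m}E_i,\ \phi_1\vee\dots\vee\phi_m)$. For $m<n$, labels $\nu_m$ and $\lambda_{m+1}$ meet the side conditions of Composition. Hence, $\vdash\dia{\nu_m}\dia{\lambda_{m+1}}\theta\to\dia{\nu_{m+1}}\theta$ for every $\theta$. Since $\nu_1=\lambda_1$, it follows that $\vdash\dia{\lambda_1}\cdots\dia{\lambda_n}\psi\to\dia{\nu_n}\psi$. Monotonicity and Lemma~\ref{strict} finish the proof.
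\end{proof}

A \emph{plan} is a set $S$ of labels, possibly empty or infinite, whose sets of actors are nonempty and pairwise disjoint. Let $D_S=\bigcup_{\mu\in S}D_\mu$ and, for finite $S$, let $\phi_S=\bigvee_{\mu\in S}\phi_\mu$. By $\mu^\circ$ we denote label $\mu$ with its audience replaced by $\A$. By $\W_\mu$ we denote $\W^{D_\mu}_{C_\mu}\phi_\mu$. The Veracity axiom implies
\begin{equation}\label{prefix}
\W_\mu,\ \theta\vdash\dia{\mu^\circ}\theta .
\end{equation}

\begin{lemma}\label{joint}
If $S$ is a finite plan and $C_\mu\subseteq C$ for all $\mu\in S$, then
$$\{\W_\mu\}_{\mu\in S},\ \K_C(\phi\to\phi_S)\vdash\W^{D_S}_C\phi.$$
\end{lemma}
\begin{proof}
Let $S=\{\mu_1,\dots,\mu_n\}$, where $n\ge0$. By Truth, $\vdash\dia{\kappa_\A}\top$. Thus, the hypotheses give $\dia{\mu_1^\circ}\cdots\dia{\mu_n^\circ}\dia{\kappa_\A}\top$ by~\eqref{prefix}. All audiences in this formula are $\A$, so Lemma~\ref{chain} gives $\W^{D_S}_C\phi_S$. Now apply part~2 of Lemma~\ref{strict}.
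\end{proof}

\section{Soundness}\label{soundness section}

We use two immediate properties of warnings. First, a $C$-warning at $\alpha$ is a $C$-warning at every $\alpha'\sim_C\alpha$. Second, a warning remains a warning if $C$ is enlarged or if the profile is extended to more actors. The two axioms that combine warnings are verified in separate lemmas.

\begin{lemma}
The Composition axiom is valid.
\end{lemma}
\begin{proof}
Suppose that its antecedent holds at a play with initial state $\alpha$. Then there are states $\alpha\sim_{E_1}\beta\sim_{E_2}\gamma$ and a play at $\gamma$ that satisfies $\psi$. There are also a $C_1$-warning $s_1\in\Delta^{D_1}$ against $\phi_1$ at $\alpha$ and $\beta$, and a $C_2$-warning $s_2\in\Delta^{D_2}$ against $\phi_2$ at $\beta$ and $\gamma$. Since $C_1\subseteq E_2$, profile $s_1$ is such a warning at $\gamma$ too. Since $C_2\subseteq E_1$, profile $s_2$ is such a warning at $\alpha$ too. Thus, $s_1\cup s_2$ is a $(C_1\cup C_2)$-warning against $\phi_1\vee\phi_2$ at both $\alpha$ and $\gamma$. Finally, $\alpha\sim_{E_1\cap E_2}\gamma$.
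\end{proof}

\begin{lemma}
The Decoy axiom is valid.
\end{lemma}
\begin{proof}
Suppose that its antecedent holds at a play with initial state $\alpha$. Then $\psi$ holds at a play with an initial state $\beta\sim_E\alpha$, and there are three $C$-warnings: $s\in\Delta^D$ against $\chi$ at both $\alpha$ and $\beta$; $f\in\Delta^F$ against $\phi\wedge\neg\chi$ at $\alpha$; and $g\in\Delta^G$ against $\phi\wedge\neg\chi$ at $\beta$. Then $s\cup f\cup g$ is a $C$-warning against $\phi$ at both states.
\end{proof}

\begin{theorem}\label{soundness}
If $X\vdash\phi$, then $\phi$ holds at every play that satisfies all formulae of $X$.
\end{theorem}
\begin{proof}
Axioms 1--4 and 7 and both rules are sound directly by Definition~\ref{sat}. For Monotonicity, extend the common warning to $D'$ by the actions of the current play. For Veracity, a warning at the current state makes the current play related to itself. For Blamelessness of Truth, every profile extends to a complete profile and, by totality, to a play at the current state.
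\end{proof}

\section{Completeness}\label{completeness section}

In the canonical game of~\cite{nt20}, actors prevent a threat by submitting a key known to the informers. Each key works on one indistinguishability class. We keep the idea of keys, as well as the cardinality argument which ensures that keys cannot be guessed. However, a confidential warning must work on \emph{two} classes. The difficulty is that several such keys, submitted by different actors, could combine into an unintended confidential warning.

To control these combinations, we start from a labeled graph and let a state record which edges have been crossed an odd number of times. This is the standard mod~2 covering of a graph. Related copying and covering constructions for group knowledge appear in~\cite{bdl,co}. Its use here is that two states are joined by a single walk that accounts for all keys working at both.

Let $\Sigma\subseteq\Phi$ contain $\bot$ and be closed under subformulae. A \emph{graph over $\Sigma$} is an undirected graph, with loops and parallel edges allowed, in which each vertex $t$ carries a set $\Gamma(t)\subseteq\Sigma$ and each edge carries a label whose threat is in $\Sigma$. The audience of an edge is the audience of its label. A walk may have length zero and may repeat edges; each traversal of an edge is a \emph{step}.

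\begin{definition}\label{notions}
In a graph over $\Sigma$:
\begin{enumerate}
\item A \emph{$C$-walk} is a walk in which the audience of every step contains $C$. We write $t\approx_Cu$ if there is a $C$-walk from $t$ to $u$.
\item A label $\mu$ is \emph{available} at $t$ if some $u\approx_{C_\mu}t$ is an endpoint of an edge labeled $\mu$.
\item A plan $S$ \emph{$C$-blocks} $\phi$ at $t$ if (i) each $\mu\in S$ is available at $t$ and has $C_\mu\subseteq C$, and (ii) for each $u\approx_Ct$ with $\phi\in\Gamma(u)$, there is $\mu\in S$ with $\phi_\mu\in\Gamma(u)$.
\item A step is \emph{exceptional} for a label $\mu$ if its audience does not contain $C_\mu$. A walk \emph{fits} $\mu$ if at most one of its steps is exceptional for $\mu$ and this step, if present, is labeled $\mu$.
\end{enumerate}
\end{definition}

\begin{definition}\label{diagram}
A graph over $\Sigma$ is a \emph{$\Sigma$-diagram} if the following hold at every vertex $t$.
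\begin{enumerate}
\item[(D1)] For $\neg\phi\in\Sigma$: $\neg\phi\in\Gamma(t)$ iff $\phi\notin\Gamma(t)$. For $\phi\to\psi\in\Sigma$: $\phi\to\psi\in\Gamma(t)$ iff $\phi\notin\Gamma(t)$ or $\psi\in\Gamma(t)$.
\item[(D2)] If $[\lambda]\psi\in\Sigma\setminus\Gamma(t)$, then an edge labeled $\lambda$ joins $t$ to a vertex $u$ with $\psi\notin\Gamma(u)$.
\item[(D3)] If $\mu$ is available at $t$ and $D_\mu=\varnothing$, then $\phi_\mu\notin\Gamma(t)$.
\item[(D4)] No plan $\A$-blocks $\top$ at $t$.
\item[(D5)] Let $[\phi]^D_{C,E}\psi\in\Gamma(t)$, and let $S_1\cup S_2$ be a plan with all its actors in $D$. Suppose that $S_1$ $C$-blocks $\phi$ at $t$, that $S_2$ $C$-blocks $\phi$ at $u$, and that some $E$-walk from $t$ to $u$ fits all labels in $S_1\cap S_2$. Then $\psi\in\Gamma(u)$.
\end{enumerate}
\end{definition}

We first turn an arbitrary diagram into a game. Fix a $\Sigma$-diagram and a vertex $t_0$. Let $Q$ be a set of cardinality greater than that of $\A$, chosen finite if $\A$ is finite. Symbol $\sd$ denotes symmetric difference. For a finite set $x$ of edges, let $\partial x$ be the set of vertices of odd degree in $x$, where a loop contributes two to the degree. Note that $\partial(x\sd x')=\partial x\sd\partial x'$.

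\begin{definition}\label{states}
Both $I$ and $\Omega$ are the set of all triples $\alpha=(t_\alpha,x_\alpha,y_\alpha)$ such that $t_\alpha$ is a vertex, $x_\alpha$ is a finite set of edges with $\partial x_\alpha=\{t_0\}\sd\{t_\alpha\}$, and $y_\alpha\in Q^\A$. Let $\alpha\sim_a\beta$ if $y_\alpha(a)=y_\beta(a)$ and $a$ belongs to the audience of every edge in $x_\alpha\sd x_\beta$.
\end{definition}

Each $\sim_a$ is an equivalence relation because $x_\alpha\sd x_\gamma\subseteq(x_\alpha\sd x_\beta)\cup(x_\beta\sd x_\gamma)$. If an edge $e$ with audience $E$ joins $t_\alpha$ to $u$, then $\alpha\cdot e:=(u,x_\alpha\sd\{e\},y_\alpha)$ is a state, and $\alpha\sim_E\alpha\cdot e$.

\begin{lemma}\label{paths}
\begin{enumerate}
\item For all states $\alpha$ and $\beta$, there is a walk from $t_\alpha$ to $t_\beta$ that uses only edges of $x_\alpha\sd x_\beta$, each at most once. In particular, $\alpha\sim_C\beta$ implies $t_\alpha\approx_Ct_\beta$.
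\item If $t_\alpha\approx_Cu$, $y\in Q^\A$, and $y=_Cy_\alpha$, then there is a state $\beta\sim_C\alpha$ with $t_\beta=u$ and $y_\beta=y$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $t_\alpha=t_\beta$, take the empty walk. Otherwise, $t_\alpha$ and $t_\beta$ are the only vertices of odd degree in the finite graph $x_\alpha\sd x_\beta$. Each component of a finite graph has an even number of such vertices. Hence, a path in this graph joins them.

2. Follow a $C$-walk from $t_\alpha$ to $u$, applying the operation $\cdot\,e$ at each step. Then replace the third component with $y$. None of these moves leaves the $\sim_C$-class.
\end{proof}

\begin{definition}\label{keys}
A \emph{key} is a pair $k=(e,\beta)$, where $\beta$ is a state and $e$ is an edge at $t_\beta$ whose label $\mu$ has $D_\mu\neq\varnothing$. We call $\mu$ the label of $k$. The \emph{range} $U_k$ is the union of the $\sim_{C_\mu}$-classes of $\beta$ and of $\beta\cdot e$. The set $\Delta$ consists of all keys and one more action $*$. A profile $s\in\Delta^D$ \emph{casts} $k$ if $D_\mu\subseteq D$ and $s(a)=k$ for all $a\in D_\mu$.
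\end{definition}

Distinct keys cast by one profile have disjoint nonempty sets of actors. Therefore, there are at most $|\A|$ of them, their labels are distinct, and these labels form a plan.

\begin{lemma}\label{range}
Let $k=(e,\beta)$ be a key with label $\mu$, and let $\alpha,\alpha'\in U_k$. Then $\mu$ is available at $t_\alpha$, and $y_\alpha=_{C_\mu}y_\beta$. Moreover, the audience of each edge in $(x_\alpha\sd x_{\alpha'})\setminus\{e\}$ contains $C_\mu$.
\end{lemma}
\begin{proof}
State $\alpha$ is $\sim_{C_\mu}$-equivalent to $\beta$ or to $\beta\cdot e$. This gives the first two claims by Lemma~\ref{paths} and Definition~\ref{states}. Since $x_\beta$ and $x_{\beta\cdot e}$ differ only in $e$, it also shows that the audience of each edge in $(x_\alpha\sd x_\beta)\setminus\{e\}$ contains $C_\mu$. The same is true for $\alpha'$, and the last claim follows.
\end{proof}

\begin{definition}\label{plays}
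A triple $(\alpha,\delta,\omega)$ belongs to $P$ if $\alpha\sim_\A\omega$ and, whenever $\delta$ casts a key $k$ with label $\mu$ and $\alpha\in U_k$, we have $\phi_\mu\notin\Gamma(t_\omega)$. A play belongs to $\pi(p)$ if $p\in\Gamma(t_\omega)$.
\end{definition}

Let $\delta_*$ assign action $*$ to every agent. It casts no keys, so $(\alpha,\delta_*,\alpha)\in P$ for each state $\alpha$.

\begin{lemma}\label{total}
The set $P$ is total.
\end{lemma}
\begin{proof}
Given $\alpha$ and $\delta$, let $S$ consist of the labels of the keys $k$ cast by $\delta$ with $\alpha\in U_k$. They are available at $t_\alpha$ by Lemma~\ref{range}. By (D4), there is $u\approx_\A t_\alpha$ such that $\phi_\mu\notin\Gamma(u)$ for all $\mu\in S$. Lemma~\ref{paths} gives $\omega\sim_\A\alpha$ with $t_\omega=u$. Then $(\alpha,\delta,\omega)\in P$.
\end{proof}

We have thus defined a game. The next lemma shows that every warning in it is explained by keys that the informers know. For $s\in\Delta^D$, let $S(s,C,\alpha)$ be the set of the labels $\mu$ of those keys $k$ cast by $s$ for which $C_\mu\subseteq C$ and $\alpha\in U_k$.

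\begin{lemma}\label{warning}
Suppose that $\phi\in\Sigma$ holds exactly at the plays whose outcome $\omega$ has $\phi\in\Gamma(t_\omega)$. If $s\in\Delta^D$ is a $C$-warning against $\phi$ at $\alpha$, then $S(s,C,\alpha)$ $C$-blocks $\phi$ at $t_\alpha$.
\end{lemma}
\begin{proof}
Let $S=S(s,C,\alpha)$. Condition (i) of blocking holds by Lemma~\ref{range}. Suppose that (ii) fails. Then there is $u\approx_Ct_\alpha$ with $\phi\in\Gamma(u)$ and $\phi_\mu\notin\Gamma(u)$ for all $\mu\in S$.

Define $y\in Q^\A$ as follows. For $a\in C$, let $y(a)=y_\alpha(a)$. For $a\notin C$, choose $y(a)$ different from $y_\beta(a)$ for every key $(e,\beta)$ cast by $s$. This is possible because $|Q|>|\A|$. By Lemma~\ref{paths}, there is $\gamma\sim_C\alpha$ with $t_\gamma=u$ and $y_\gamma=y$. Let $\delta$ extend $s$ by action $*$.

Consider any key $k=(e,\beta)$ with label $\mu$ such that $\delta$ casts $k$ and $\gamma\in U_k$. Since $*$ is not a key, $s$ casts $k$. By Lemma~\ref{range}, $y=_{C_\mu}y_\beta$. Hence, $C_\mu\subseteq C$ by the choice of $y$. Then $\alpha\sim_{C_\mu}\gamma$, so $\alpha\in U_k$ and $\mu\in S$. Thus, $\phi_\mu\notin\Gamma(u)$.

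It follows that $(\gamma,\delta,\gamma)$ is a play. It satisfies $\phi$, although $\alpha\sim_C\gamma$ and $s=_D\delta$. This contradicts the assumption about $s$.
\end{proof}

\begin{lemma}\label{truth}
For every $\theta\in\Sigma$ and every play, $(\alpha,\delta,\omega)\Vdash\theta$ iff $\theta\in\Gamma(t_\omega)$.
\end{lemma}
\begin{proof}
We use induction on $\theta$. Variables and Boolean connectives are handled by Definition~\ref{plays} and (D1). Let $\theta=[\lambda]\psi$, where $\lambda=(D,C,E,\phi)$. The initial state and the outcome of any play are $\sim_\A$-equivalent. Thus, they lie in the same classes and have the same warnings.

$(\Rightarrow)$ Suppose that $\theta\notin\Gamma(t_\omega)$. By (D2), an edge $e$ labeled $\lambda$ joins $t_\omega$ to a vertex $u$ with $\psi\notin\Gamma(u)$. Let $\beta=\omega\cdot e$. Then $\omega\sim_E\beta$, and $\psi$ is false at $(\beta,\delta_*,\beta)$ by the induction hypothesis. It remains to find a common warning at $\omega$ and $\beta$.

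Let $s\in\Delta^D$ assign $(e,\omega)$ to every member of $D$. Consider a play $(\alpha',\delta',\omega')$ such that $s=_D\delta'$ and $\alpha'$ is $\sim_C$-equivalent to $\omega$ or to $\beta$.

\emph{Case I:} $D\neq\varnothing$. Then $\delta'$ casts the key $(e,\omega)$, whose range contains $\alpha'$. Hence, $\phi\notin\Gamma(t_{\omega'})$ by Definition~\ref{plays}.

\emph{Case II:} $D=\varnothing$. By Lemma~\ref{paths}, vertex $t_{\omega'}$ is $\approx_C$-equivalent to an endpoint of $e$. Hence, $\phi\notin\Gamma(t_{\omega'})$ by (D3).

In both cases, $\phi$ is false at this play by the induction hypothesis. Thus, $s$ is the required warning.

$(\Leftarrow)$ Suppose that $\theta\in\Gamma(t_\omega)$, and let $(\alpha',\delta',\omega')$ be $\lambda$-related to $(\alpha,\delta,\omega)$. Then $\omega\sim_E\omega'$, and some $s\in\Delta^D$ is a $C$-warning against $\phi$ at both $\omega$ and $\omega'$. Let $S_1=S(s,C,\omega)$ and $S_2=S(s,C,\omega')$. Their union is a plan with actors in $D$. By Lemma~\ref{warning} and the induction hypothesis, they $C$-block $\phi$ at $t_\omega$ and at $t_{\omega'}$, respectively.

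Take the walk from $t_\omega$ to $t_{\omega'}$ given by part~1 of Lemma~\ref{paths}. It is an $E$-walk. Let $\mu\in S_1\cap S_2$. Profile $s$ casts only one key $k=(e,\beta)$ with label $\mu$, so $\omega,\omega'\in U_k$. By Lemma~\ref{range}, only a step along $e$ can be exceptional for $\mu$. Edge $e$ is labeled $\mu$ and is used at most once. Thus, the walk fits $\mu$. By (D5), $\psi\in\Gamma(t_{\omega'})$. Therefore, $(\alpha',\delta',\omega')\Vdash\psi$ by the induction hypothesis.
\end{proof}

\begin{lemma}\label{representation}
For every vertex $t_0$ of a $\Sigma$-diagram, some play of some game satisfies all formulae in $\Gamma(t_0)$. If the diagram and $\A$ are finite, then the game can be chosen finite.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{truth} to $(\alpha,\delta_*,\alpha)$, where $\alpha=(t_0,\varnothing,y)$ for any $y\in Q^\A$. Finiteness follows from Definitions~\ref{states} and~\ref{keys}.
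\end{proof}

We now obtain a diagram from the axioms.

\begin{definition}
The vertices of the \emph{canonical graph} are the maximal consistent subsets $X$ of $\Phi$, and $\Gamma(X)=X$. Vertices $X$ and $Y$ are joined by one edge labeled $\lambda$ whenever $\{\psi\mid[\lambda]\psi\in X\}\subseteq Y$.
\end{definition}

By the Symmetry axiom, this condition is symmetric in $X$ and $Y$. As in any normal modal logic, it implies that $\dia{\lambda}\psi\in X$ for all $\psi\in Y$.

\begin{lemma}\label{canonical}
In the canonical graph:
\begin{enumerate}
\item $X\approx_CY$ iff an edge labeled $\kappa_C$ joins $X$ and $Y$;
\item if $\mu$ is available at $X$, then $\W_\mu\in X$;
\item if $S$ $C$-blocks $\phi$ at $X$, then $\K_C(\phi\to\phi_{T})\in X$ for some finite $T\subseteq S$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By Prior Knowledge and Monotonicity, the endpoints of an edge whose audience contains $C$ are also joined by a $\kappa_C$-edge. Being joined by a $\kappa_C$-edge is reflexive by Truth and transitive by Lemma~\ref{introspection}. Conversely, a $\kappa_C$-edge has audience $C$.

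2. An endpoint of a $\mu$-edge contains $\dia{\mu}\top$. Thus, $\cK_{C_\mu}\dia{\mu}\top\in X$ by part~1, and Lemma~\ref{introspection} applies.

3. The set $\{\xi\mid\K_C\xi\in X\}\cup\{\phi\}\cup\{\neg\phi_\mu\mid\mu\in S\}$ is inconsistent, since a maximal consistent extension of it would violate condition (ii) of blocking. Hence, $\vdash\xi_1\wedge\dots\wedge\xi_m\to(\phi\to\phi_T)$ for some finite $T\subseteq S$ and some $\K_C\xi_1,\dots,\K_C\xi_m\in X$. Necessitation and Distributivity give the claim.
\end{proof}

\begin{lemma}\label{canonical diagram}
The canonical graph is a $\Phi$-diagram.
\end{lemma}
\begin{proof}
Condition (D1) holds for all maximal consistent sets, and (D2) is the existence lemma of normal modal logic. Condition (D3) follows from part~2 of Lemma~\ref{canonical}, Empty Coalition, and Truth. If a plan $\A$-blocked $\top$ at $X$, then Lemmas~\ref{canonical} and~\ref{joint} would give $\W^D_\A\top\in X$ for some $D$, contrary to Blamelessness of Truth. This proves (D4).

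Assume the hypotheses of (D5) for $t=X$ and $u=Y$, and suppose that $\neg\psi\in Y$. By Lemma~\ref{canonical}, there are finite $T_1\subseteq S_1$ and $T_2\subseteq S_2$ such that $\K_C(\phi\to\phi_{T_1})\in X$ and $\K_C(\phi\to\phi_{T_2})\in Y$. Let
$$T=T_1\cap T_2,\qquad\chi=\phi_T,\qquad F=D_{T_1\setminus T},\qquad G=D_{T_2\setminus T}.$$
Coalitions $D_T$, $F$, and $G$ are pairwise disjoint subsets of $D$. We have $\K_C(\phi\wedge\neg\chi\to\phi_{T_1\setminus T})\in X$, and similarly for $T_2$ and $Y$. By part~2 of Lemma~\ref{canonical} and Lemma~\ref{joint},
\begin{equation}\label{ends}
\W^F_C(\phi\wedge\neg\chi)\in X\qquad\text{and}\qquad\theta:=\neg\psi\wedge\W^G_C(\phi\wedge\neg\chi)\in Y.
\end{equation}

Let the given walk have $n$ steps. If step $i$ is exceptional for some $\mu\in T$, then it is labeled $\mu$, and we put $\lambda_i=\mu$. Otherwise, put $\lambda_i=\kappa_{E_i}$, where $E_i$ is the audience of the step. In either case, the endpoints of the step are joined by a $\lambda_i$-edge. Hence, $\dia{\lambda_1}\cdots\dia{\lambda_n}\theta\in X$. Let $\mu_1,\dots,\mu_m$ be the labels in $T$ that have no exceptional step. Since each $\W_{\mu_j}$ is in $X$, statement~\eqref{prefix} and Truth give
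$$
\dia{\kappa_\A}\dia{\mu_1^\circ}\cdots\dia{\mu_m^\circ}\dia{\lambda_1}\cdots\dia{\lambda_n}\theta\in X.
$$
The walk fits every $\mu\in T$. Therefore, each $\mu\in T$ occupies exactly one position of this prefix, as $\mu$ or as $\mu^\circ$, and the audiences at all other positions contain $C_\mu$. The remaining positions have no actors and no informers. All audiences contain $E$. Thus, $\dia{\chi}^{D_T}_{C,E}\theta\in X$ by Lemma~\ref{chain}. By~\eqref{ends}, Decoy, and Monotonicity, $\dia{\phi}^D_{C,E}\neg\psi\in X$. This contradicts $[\phi]^D_{C,E}\psi\in X$.
\end{proof}

We can now state the main result.

\begin{theorem}[strong completeness]\label{completeness}
For any $X\subseteq\Phi$ and $\phi\in\Phi$, if $X\nvdash\phi$, then some play of some game satisfies all formulae of $X$ and falsifies $\phi$.
\end{theorem}
\begin{proof}
Extend $X\cup\{\neg\phi\}$ to a maximal consistent set and apply Lemmas~\ref{canonical diagram} and~\ref{representation}.
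\end{proof}

\section{Finite Games and Complexity}\label{finite section}

In this section $\A$ is finite. We use the fact that propositional dynamic logic with converse (CPDL) has the finite model property and that its satisfiability problem is in EXPTIME~\cite{hkt,vardi}.

\begin{lemma}\label{pdl}
Let $\theta\in\Phi$, and let $\Sigma$ be the set of the subformulae of $\theta$ and of $\bot$. From $\Sigma$ and $\A$ one can compute, in time $(|\Sigma|+|\A|)^{O(|\A|)}$, a CPDL formula $\theta^\dagger$ such that
\begin{enumerate}
\item if $\theta$ is consistent, then $\theta^\dagger$ is satisfiable;
\item if $\theta^\dagger$ is satisfiable, then $\theta$ is satisfied in a finite game.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L$ consist of the labels that occur in $\Sigma$ and all labels $\kappa_C$. Take an atomic program for each $\lambda\in L$, and let $\hat\lambda$ be the union of this program and its converse. Take a variable $v_\xi$ for each $\xi\in\Sigma$. A Kripke model then describes a graph over $\Sigma$: its $\lambda$-edges are given by $\hat\lambda$, and $\xi\in\Gamma(t)$ iff $v_\xi$ holds at $t$. We write $\Box_\rho$ and $\Diamond_\rho$ for the modalities of a program $\rho$.

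The program $w_C=\bigl(\bigcup\{\hat\lambda\mid\lambda\in L,\ C\subseteq E_\lambda\}\bigr)^*$ defines $\approx_C$. Availability, and blocking by a plan $S\subseteq L$ whose informers are in $C$, are expressed by
$$
\mathrm{av}(\mu)=\Diamond_{w_{C_\mu}}\Diamond_{\hat\mu}\top,\qquad
\mathrm{bl}(S,C,\phi)=\bigwedge_{\mu\in S}\mathrm{av}(\mu)\wedge\Box_{w_C}\Bigl(v_\phi\to\bigvee_{\mu\in S}v_{\phi_\mu}\Bigr).
$$
For a plan $T\subseteq L$ and a coalition $E$, put $H=E\cup\bigcup_{\mu\in T}C_\mu$. Let $\rho(T,E)$ be the union of the programs
$$w_H;\hat\mu_1;w_H;\dots;\hat\mu_m;w_H$$
over all sequences of $m\ge0$ distinct labels from $T$ such that the audience of each $\mu_i$ contains $E$ and contains $C_\mu$ for all $\mu\in T\setminus\{\mu_i\}$. Its executions are exactly the $E$-walks that fit all labels in $T$: such a walk is decomposed by cutting it at its exceptional steps.

Let $\Theta$ be the conjunction of the Boolean equivalences required by (D1) and of the formulae
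\begin{align*}
&\neg v_{[\lambda]\psi}\to\Diamond_{\hat\lambda}\neg v_\psi,\qquad\qquad
\mathrm{av}(\mu)\to\neg v_{\phi_\mu},\qquad\qquad
\neg\mathrm{bl}(S,\A,\top),\\
&v_{[\lambda]\psi}\wedge\mathrm{bl}(S_1,C,\phi)\to\Box_{\rho(S_1\cap S_2,E)}\bigl(\mathrm{bl}(S_2,C,\phi)\to v_\psi\bigr).
\end{align*}
Here $[\lambda]\psi$ ranges over $\Sigma$, with $\lambda=(D,C,E,\phi)$; $\mu$ ranges over the labels in $L$ without actors; $S$ ranges over the plans contained in $L$; and $S_1,S_2\subseteq L$ range over the pairs whose union is a plan with actors in $D$ and informers in $C$. Formula $\Theta$ holds at all points of a model exactly when the described graph is a $\Sigma$-diagram. Let $\theta^\dagger=v_\theta\wedge\Box_{w_\varnothing}\Theta$.

A plan has at most $|\A|$ elements. It is determined by naming, for each agent, the label in which this agent is an actor, if there is one. Thus, $L$ contains at most $(|\Sigma|+1)^{|\A|}$ plans. Also, $|L|\le|\Sigma|+2^{|\A|}$, and each $\rho(T,E)$ is a union of at most $(|\A|+1)!$ programs. This gives the stated bound.

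If $\theta$ is consistent, then it belongs to a vertex of the canonical graph. Delete the edges with labels outside $L$ and intersect each $\Gamma(X)$ with $\Sigma$. By part~1 of Lemma~\ref{canonical}, the relations $\approx_C$ do not change. Hence, neither do availability and blocking for labels in $L$. All witnesses required by (D2) remain. The result is a $\Sigma$-diagram, which gives a model of $\theta^\dagger$.

If $\theta^\dagger$ is satisfiable, then it holds at a point $t_0$ of a finite model. The points $w_\varnothing$-reachable from $t_0$ form a finite $\Sigma$-diagram with $\theta\in\Gamma(t_0)$. Apply Lemma~\ref{representation}.
\end{proof}

Applying Lemma~\ref{pdl} to $\theta=\neg\phi$ gives the following.

\begin{theorem}\label{finite}
If $\A$ is finite and $\nvdash\phi$, then $\phi$ is false at some play of a finite game.\qed
\end{theorem}

Both lower bounds use the following \emph{alternating partitions} of a rooted tree. A class of agent $a$ consists of a node of even depth and its children. A class of agent $b$ consists of a node of odd depth and its children, or of the root alone. A class of $a$ and a class of $b$ share at most one node.

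\begin{lemma}\label{exp}
Satisfiability for $\Phi$ is EXPTIME-hard for each fixed finite $\A\neq\varnothing$. If $|\A|\ge2$, then so is satisfiability for $\Phi_0$.
\end{lemma}
\begin{proof}
Given formulae $\xi$ and $\eta$ of the basic modal logic, it is EXPTIME-hard to decide whether some Kripke model satisfies $\xi$ everywhere and $\eta$ somewhere. (This is $\mathcal{ALC}$ satisfiability with respect to a general TBox~\cite[Chapter~5]{bhls}.) Take fresh variables $p$ and $c_i$, where $i$ ranges over the integers modulo~6. Choose labels $\lambda_i$ in one of two ways:
\begin{enumerate}
\item[(a)] $\lambda_i=(\{a\},\{a\},\varnothing,p)$ for an agent $a$;
\item[(b)] $\lambda_i=\kappa_{\{a\}}$ for even $i$ and $\lambda_i=\kappa_{\{b\}}$ for odd $i$, where $a\neq b$.
\end{enumerate}
Let $\tau_i$ fix variables, commute with Boolean connectives, and satisfy $\tau_i(\Box\zeta)=[\lambda_i](c_{i+1}\to\tau_{i+1}(\zeta))$. Consider the formula
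$$c_0\wedge\tau_0(\eta)\wedge\K_\varnothing\bigwedge_i(c_i\to\tau_i(\xi)),$$
which has linear size and belongs to $\Phi_0$ in case (b).

Suppose that it is satisfied in a game. Take as worlds the pairs $(z,i)$, where $z$ is a play satisfying $c_i$. Let $(z,i)$ see $(z',i+1)$ when $z$ and $z'$ are $\lambda_i$-related. By induction, $\zeta$ holds at $(z,i)$ iff $z\Vdash\tau_i(\zeta)$. Thus, we have the required Kripke model.

Conversely, unravel such a Kripke model into a tree with $\eta$ at the root. Let the nodes be the initial states, and let there be one outcome. At the plays of a node, the original variables keep their values, and $c_i$ holds iff the depth of the node is $i$ modulo~6. In case (a), agent $a$ distinguishes all nodes, the actions are the nodes, and $p$ is false exactly when $a$ chooses the current node or its parent. Plays are then related iff their nodes are equal, adjacent, or siblings. In case (b), use one action and the alternating partitions. In both cases, from a node of depth $i$ modulo~6, the $\lambda_i$-related plays that satisfy $c_{i+1}$ are exactly the plays at its children. By induction, $\tau_i(\zeta)$ holds at the plays of such a node iff $\zeta$ holds at the node. Hence, the formula is satisfied at the root.
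\end{proof}

With many actors, a common warning can force two states to agree on a long bit string. This is the source of the second lower bound.

\begin{lemma}\label{twoexp}
If the finite set $\A$ is part of the input, then satisfiability for $\Phi$ is 2EXPTIME-hard.
\end{lemma}
\begin{proof}
Alternating exponential space equals 2EXPTIME~\cite{cks}. Fix an alternating machine for a 2EXPTIME-hard language that halts on every branch and stays within cells $0,\dots,2^n-1$, where $n$ is polynomial in the input length. We may assume that each non-halting state has two moves, numbered $0$ and $1$, for each scanned symbol.

Let $D=\{d_1,\dots,d_n\}$ and $\A=D\cup\{a,b\}$. Propositional variables encode the following values at each play: $n$-bit numbers $z$ (an address), $r$, and $h$ (the head position); a machine state $q$; tape symbols $\sigma$ (the scanned one) and $\gamma$ (the one at address $z$); and bits $\epsilon$ and $m$. For $g\in\{a,b\}$, let $\lambda_g=(D,D,\{g\},r\neq z)$. Let $\Xi$ be the conjunction of the following formulae.
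\begin{enumerate}
\item For each $i\le n$:
$$\W^{\{d_i\}}_\varnothing r_i\wedge\W^{\{d_i\}}_\varnothing\neg r_i,\qquad
\K_{\{d_i\}}z_i\vee\K_{\{d_i\}}\neg z_i,\qquad
\cK_{\A\setminus\{d_i\}}z_i\wedge\cK_{\A\setminus\{d_i\}}\neg z_i.$$
\item $\K_{\{a,b\}}v\vee\K_{\{a,b\}}\neg v$ for each variable $v$ encoding $h,q,\sigma,\epsilon$, or $m$; the formula $z=h\to\gamma=\sigma$; and ``$q$ is not rejecting''.
\item One implication for each non-halting state $q'$, symbol $\sigma'$, and bit $\epsilon'$. Let move $j$ from $(q',\sigma')$ enter state $q_j$, write $\sigma_j$, and shift the head by $\ell_j$. Let $g=a$ if $\epsilon'=0$ and $g=b$ otherwise. Let $N_j$ be $\epsilon\neq\epsilon'\wedge m=j$. The antecedent is $(q,\sigma,\epsilon)=(q',\sigma',\epsilon')$. The consequent is the conjunction of
\begin{itemize}
\item $\cK_{\{g\}}N_0\wedge\cK_{\{g\}}N_1$ if $q'$ is universal, or $\cK_{\{g\}}N_0\vee\cK_{\{g\}}N_1$ if $q'$ is existential;
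\item $\K_{\{g\}}(N_j\to q=q_j)$, for each $j$;
\item ``bit $i$ of $(h+\ell_j)\bmod 2^n$ is $c$'' $\to\K_{\{g\}}(N_j\to h_i=c)$, for each $j$, $i$, and bit $c$;
\item $z=h\to[\lambda_g](N_j\to\gamma=\sigma_j)$, for each $j$;
\item $z\neq h\wedge\gamma=\gamma'\to[\lambda_g](N_j\to\gamma=\gamma')$, for each $j$ and symbol $\gamma'$.
\end{itemize}
\end{enumerate}
Let $\iota$ say that $q$ is the initial state, $h=0$, and $\gamma$ is the symbol at address $z$ of the initial tape. Formula $\K_{\{a,b\}}\iota\wedge\K_\varnothing\Xi$ can be computed in polynomial time. We show that it is satisfiable iff the machine accepts.

Suppose that it is satisfied. A \emph{block} is the set of all plays that start in one $\sim_{\{a,b\}}$-class. By item~1, any one bit of $z$ can be changed without changing the other bits or the block. Thus, each block contains all addresses. Also, two plays with the same address and $\sim_g$-equivalent initial states are $\lambda_g$-related. Indeed, each $d_i$ has an action that sets $r_i$ to bit $i$ of this address throughout the game. Since $z$ is constant on each $\sim_D$-class, these actions form a common $D$-warning against $r\neq z$.

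Say that a block \emph{represents} a configuration if, at each of its plays, $q$ and $h$ are the state and the head position, and $\gamma$ is the content of cell $z$. By item~2, $\sigma$ is then the scanned symbol. Suppose that the configuration is non-halting. Take $g$ and $N_j$ from the corresponding implication in item~3, and consider a block in the same $\sim_g$-class in which $N_j$ holds at some, and hence every, play. Each of its plays is $\lambda_g$-related to a play of the first block with the same address. By item~3, it represents the successor under move $j$. Item~3 also provides such blocks for both moves at a universal state and for some move at an existential state. No block represents a rejecting configuration. By induction on the height of the computation tree, every represented configuration reachable from the initial one leads to acceptance. The initial configuration is represented because of the conjunct $\K_{\{a,b\}}\iota$.

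Conversely, take an accepting computation tree. Let the initial states be the pairs $(w,z)$ of a node and an address. Agents $a$ and $b$ see only the class of $w$ in the alternating partitions, and $d_i$ sees only $z_i$. There are two actions, $0$ and $1$, and one outcome. Let $r_i$ be the action of $d_i$. Read $h,q,\sigma,\gamma$ from the configuration at $w$. Let $\epsilon$ be the parity of the depth of $w$, and let $m$ be the move leading to $w$ ($0$ at the root). The only $D$-warning against $r\neq z$ at $(w,z)$ is the profile $z$. Hence, plays are $\lambda_g$-related exactly when they have the same address and $\sim_g$-equivalent states. For the agent $g$ associated with $w$ in item~3, the class of $w$ consists of $w$ and its children, and $N_j$ holds in it only at the child under move $j$, if that child is present. Thus, $\Xi$ holds everywhere, and $\K_{\{a,b\}}\iota$ holds at the root.
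\end{proof}

\begin{theorem}\label{complexity}
Satisfiability for $\Phi$ is EXPTIME-complete for each fixed finite nonempty $\A$, and 2EXPTIME-complete if the finite set $\A$ is part of the input. For each fixed finite $\A$, satisfiability for $\Phi_0$ is in EXPTIME, and it is EXPTIME-complete if $|\A|\ge2$.
\end{theorem}
\begin{proof}
By Theorem~\ref{soundness} and Lemma~\ref{pdl}, $\theta$ is satisfiable iff $\theta^\dagger$ is. This reduction takes polynomial time for fixed $\A$ and exponential time in general. It also covers $\Phi_0$, since expanding the abbreviations increases the number of distinct subformulae only by a constant factor. The lower bounds are Lemmas~\ref{exp} and~\ref{twoexp}.
\end{proof}

\section{Conclusion}\label{conclusion}

We have extended the logic of the duty to warn to a language that also describes what a warning must disclose. The resulting system is sound and strongly complete. For finitely many agents it has the finite model property, and its complexity is determined exactly. Each occurrence of our modality concerns one fact and one audience. We leave open the axiomatization of warnings that must simultaneously keep several facts from several audiences.

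\begin{thebibliography}{99}

\bibitem{gal} T.~{\AA}gotnes, P.~Balbiani, H.~van Ditmarsch, and P.~Seban. Group announcement logic. \emph{Journal of Applied Logic} 8(1):62--81, 2010.

\bibitem{bhls} F.~Baader, I.~Horrocks, C.~Lutz, and U.~Sattler. \emph{An Introduction to Description Logic}. Cambridge University Press, 2017.

\bibitem{bdl} P.~Balbiani, H.~van Ditmarsch, and C.~Lerouvillois. Resolving asynchronous distributed knowledge. arXiv:2606.31855, 2026.

\bibitem{co} F.~Canavoi and M.~Otto. Cayley structures and common knowledge. arXiv:1909.11521, 2019.

\bibitem{cks} A.~Chandra, D.~Kozen, and L.~Stockmeyer. Alternation. \emph{Journal of the ACM} 28(1):114--133, 1981.

\bibitem{cards} H.~van Ditmarsch. The Russian cards problem. \emph{Studia Logica} 75:31--62, 2003.

\bibitem{frankfurt} H.~Frankfurt. Alternate possibilities and moral responsibility. \emph{The Journal of Philosophy} 66(23):829--839, 1969.

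\bibitem{hkt} D.~Harel, D.~Kozen, and J.~Tiuryn. \emph{Dynamic Logic}. MIT Press, 2000.

\bibitem{hm} X.~Huang and R.~van der Meyden. An epistemic strategy logic. arXiv:1409.2193, 2014.

\bibitem{no} P.~Naumov and O.~Orejola. Shhh! The logic of clandestine operations. arXiv:2305.07035, 2023.

\bibitem{nt18} P.~Naumov and J.~Tao. Second-order know-how strategies. In \emph{Proceedings of AAMAS}, 2018.

\bibitem{nt19} P.~Naumov and J.~Tao. Blameworthiness in strategic games. In \emph{Proceedings of AAAI}, 3011--3018, 2019.

\bibitem{ntknow} P.~Naumov and J.~Tao. An epistemic logic of blameworthiness. \emph{Artificial Intelligence} 283:103269, 2020. Preprint: Knowledge and blameworthiness, arXiv:1811.02446.

\bibitem{nt20} P.~Naumov and J.~Tao. Duty to warn in strategic games. In \emph{Proceedings of AAMAS}, 2020. Statement numbers refer to arXiv:1912.02759.

\bibitem{pauly} M.~Pauly. A modal logic for coalitional power in games. \emph{Journal of Logic and Computation} 12(1):149--166, 2002.

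\bibitem{plaza} J.~Plaza. Logics of public communications. \emph{Synthese} 158(2):165--179, 2007. First published in 1989.

\bibitem{tarasoff} \emph{Tarasoff v.\ Regents of the University of California}, 17 Cal.~3d 425, 1976.

\bibitem{vardi} M.~Vardi. The taming of converse: Reasoning about two-way computations. In \emph{Logics of Programs}, LNCS 193, 1985.

\end{thebibliography}

\end{document}
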